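\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\mL}{\bm{L}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mT}{\bm{T}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mI}{\bm{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Ig}{\mathsf{Iter}_{\mathrm g}}
\newcommand{\Iv}{\mathsf{Iter}_{\mathrm v}}
\newcommand{\Cg}{\mathsf{Comm}_{\mathrm g}}
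\newcommand{\Cv}{\mathsf{Comm}_{\mathrm v}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}

\title{The Limits of Det-CGD: Minimax Complexity of\\ Determinant-Normalized Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Det-CGD measures stationarity in a norm of determinant one that is chosen together with the method. On a single node, for an $\mL$-matrix-smooth function on $\R^d$ with initial gap $\Delta$, its best guarantees are $O(N)$ iterations and $O(dN)$ transmitted numbers, where $N=\det(\mL)^{1/d}\Delta/\varepsilon^2$. We determine how far these guarantees can be improved by any randomized method and any determinant-one norm fixed in advance. Our bounds are tight up to absolute constants, for every positive definite $\mL$ and every $N$ above an absolute constant. If only gradient information is available and $d\ge500$, neither guarantee can be improved. If exact function values are also available, then in every dimension the optimal iteration complexity is $\Theta(\min\{N,d\log N\})$ and the optimal communication complexity is $\Theta(d\log N)$. The improvement is attained in a very ill-conditioned norm. The main tool is a product lower bound, which shows that a single stiff direction multiplies the cost of the other directions.
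\end{abstract}

\section{Introduction}

A matrix stepsize changes both the trajectory of a gradient method and the norm in which its convergence is proved. To compare two stepsize matrices on a non-convex problem, one must therefore compare guarantees stated in two different norms. \citet{li2023det} do so by scaling every norm to have determinant one. In this paper we find the best possible guarantees under that convention.

We consider the problem $\min_{x\in\R^d}f(x)$, where $f$ is differentiable and a starting point $x^0$ is given. The assumptions are those of \citet{li2023det}, with a non-singular smoothness matrix.

\begin{assumption}\label{ass:gap}
For a known $\Delta>0$, we have $f(x^0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[Matrix smoothness]\label{ass:smooth}
For a known positive definite matrix $\mL$ and all $x,y\in\R^d$,
\[
f(x)\le f(y)+\inner{\nabla f(y)}{x-y}+\tfrac12\inner{\mL(x-y)}{x-y}.
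\]
\end{assumption}

The designer of a method picks a positive definite matrix $\mQ$ with $\det\mQ=1$. The method then has to find a point with $\inner{\mQ\nabla f(x)}{\nabla f(x)}\le\varepsilon^2$. The natural scale of this task is
\[
N:=\frac{\det(\mL)^{1/d}\,\Delta}{\varepsilon^2}.
\]
\citet[Table~1]{li2023det} evaluate twelve combinations of sketches and stepsizes. The best of them transmit $O(dN)$ numbers in total. This value is reached both without compression and with a Bernoulli sketch, a phenomenon that they call compression for free.

Could another sketch, or an entirely different method, do better? A Euclidean lower bound does not settle the question, because it only covers $\mQ\propto\mL^{-1}$. The designer may demand high accuracy in a few directions and receive in exchange a looser tolerance in all the others. Stationary points are easy to find in dimension one, so this trade could be profitable. We show that the answer depends on whether function values are available.

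\subsection{Related work}

Smoothness matrices were used to design compressors by \citet{safaryan2021}. The non-convex theory with matrix stepsizes is due to \citet{li2023det}, and variance reduction was added in \citet{li2023vr}. \citet{flynn2024} give further problem-dependent rates for linear compression. We are not aware of a lower bound that lets the method choose the norm.

For the Euclidean norm, \citet{carmon2020} proved that gradient descent is optimal in high dimension. The study of low dimensions goes back to \citet{vavasis1993} and \citet{bubeck2020}. On the line, the randomized complexity is $\Theta(1/\varepsilon)$ with derivatives alone and $\Theta(\log(1/\varepsilon))$ when values are added \citep{chewi2023}. The plane was treated by \citet{hollender2023}. Recently, \citet{zhou2026} proved the randomized bound $\Omega(\varepsilon^{-2})$ for every $d\ge7$, and \citet{ou2026} proved it up to logarithms for $d\ge6$.

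The last two papers are the closest to ours. Both hide a descending path in nested rooms with random entrances and exits. We use this architecture, and we count the leaves of the hierarchy as \citet{zhou2026} do. Applied to coordinate subspaces, the known theorems give the \emph{maximum} of the cost of a stiff direction and the cost of the remaining ones. We need a \emph{product} of the two, which requires a new construction (see Section~\ref{sec:spectrum}).

For communication in the Euclidean case, \citet{peng2026} charge gradient projections by their rank. They prove a deterministic $\Omega(dN)$ bound for $1\le N\le d/\log(ed)$ and leave the randomized case open. They also report a concurrent randomized $\Omega(dN)$ bound for function values alone, valid when $d\gtrsim N\log N$.

\subsection{Contributions}

All results concern a single node, exact oracles and a norm fixed before the run. The first two assume that $N$ exceeds an absolute constant, and they are collected in Table~\ref{tab:main}.
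\begin{itemize}
\item For $d\ge500$, every randomized method that uses only gradient information needs $\Omega(N)$ iterations and $\Omega(dN)$ transmitted numbers, in every determinant-one norm (Theorem~\ref{thm:grad}). Thus det-CGD is optimal among such methods, and sketching is at best free, up to constants.
\item With function values, the optimal complexities are $\Theta(\min\{N,d\log N\})$ and $\Theta(d\log N)$ for all $d\ge1$ (Theorem~\ref{thm:val}). The dependence of the communication on $N$ improves exponentially, while the number of iterations improves only when $N\gg d\log d$.
\item We derive these results from lower bounds for each individual norm in dimension $d\ge24$ (Theorem~\ref{thm:spectral}). One stiff eigenvalue costs a multiplicative factor, which is a power of the eigenvalue ratio without function values and a power of its logarithm with them.
\end{itemize}

\subsection{Preliminaries}

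We write $\bbS^d_{++}$ for the positive definite $d\times d$ matrices and $\norm{x}_{\mQ}^2=\inner{\mQ x}{x}$. The Euclidean norm is $\norm{\cdot}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Asymptotic notation in our results hides only absolute constants. Logarithms are natural unless a base is shown.

A point is \emph{stationary} if $\norm{\nabla f(x)}_{\mQ}\le\varepsilon$. A method makes adaptive queries and may use a random seed independent of $f$. It \emph{succeeds} if one of its query points is stationary. Given an oracle, the complexity is the least number of queries with which some method succeeds with probability at least $1/2$ on every $f$ satisfying Assumptions~\ref{ass:gap} and~\ref{ass:smooth}. We use four oracles:
\begin{center}
\begin{tabular}{lll}
\toprule
Complexity & Query & Reply\\
\midrule
$\Ig(\mQ)$ & $x$ & $\nabla f(x)$\\
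$\Iv(\mQ)$ & $x$ & $f(x)$ and $\nabla f(x)$\\
$\Cg(\mQ)$ & $x$ and a direction $v$ & $\inner{v}{\nabla f(x)}$\\
$\Cv(\mQ)$ & $x$ and a direction $v$ & $f(x)$ and $\inner{v}{\nabla f(x)}$\\
\bottomrule
\end{tabular}
\end{center}
The first two count iterations. The last two count transmitted real numbers, up to a factor of two. Clearly $\Iv\le\Ig\le\Cg$ and $\Iv\le\Cv\le\Cg$.

These complexities depend only on a spectrum. Write
\[
\frac{\Delta}{\varepsilon^2}\,\mL^{1/2}\mQ\mL^{1/2}=\mU\Diag(\mu_1,\dots,\mu_d)\mU^\top,\qquad \mu_1\ge\dots\ge\mu_d>0,
\]
with $\mU$ orthogonal. Replacing $f$ by $y\mapsto\Delta^{-1}f(x^0+\sqrt\Delta\,\mL^{-1/2}\mU y)$ preserves all four query models. It leads to the \emph{normalized problem}, in which $x^0=0$, $\Delta=1$, $\mL=\mI_d$, and stationarity means
\begin{equation}\label{eq:normalized}
\sum_{j=1}^d\mu_j\,(\partial_jf(x))^2\le1.
\end{equation}
The condition $\det\mQ=1$ becomes $\mu_1\cdots\mu_d=N^d$.

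\section{The algorithms}\label{sec:algorithms}

The two methods of \citet{li2023det} are
\[
x^{k+1}=x^k-\mD\mS^k\nabla f(x^k)\qquad\text{and}\qquad x^{k+1}=x^k-\mT^k\mD\nabla f(x^k),
\]
where $\mD\in\bbS^d_{++}$ and $\mS^k,\mT^k$ are random sketches. They are analyzed with $\mQ=\mD/\det(\mD)^{1/d}$. A sketch of rank $r$ can be computed from $r$ directional queries. By Markov's inequality, bounds on the expected average of $\norm{\nabla f(x^k)}_{\mQ}^2$ and on the expected cost give success in our sense, with a constant loss. Our model therefore contains both methods. It also allows adaptive or biased sketches, momentum and error feedback.

For $\mD=\mL^{-1}$, all $\mu_j$ equal $N$. Without compression, each non-stationary iterate then decreases the normalized objective by more than $1/(2N)$. For this norm we recover the guarantees of \citet{li2023det}:
\begin{equation}\label{eq:detcgd}
\Ig\le\lceil2N\rceil,\qquad \Cg\le d\lceil2N\rceil.
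\end{equation}

Algorithm~\ref{alg:search} uses function values to treat the stiffest coordinate separately. Its bisection is a variant of the one-dimensional method of \citet{chewi2023}, with an invariant of the type used by \citet{hollender2023}.

\begin{algorithm}[h]
\caption{Search along the stiff coordinate (normalized problem)}\label{alg:search}
\begin{algorithmic}[1]
\STATE Set $\delta=(2\mu_1)^{-1/2}$, $\eta=1/(4\mu_2)$ and $x=0$.
\FOR{each round}
\STATE Let $\phi(s)=f(x+se_1)$, $a=0$ and $b=-\sign(\phi'(0))\,2\eta/\delta$.
\STATE If $|\phi'(0)|>\delta$ and $\phi(b)<\phi(0)-\eta$, set $x\leftarrow x+be_1$ and start the next round.
\WHILE{$|\phi'(a)|>\delta$}
\STATE Let $u=(a+b)/2$. If $\phi(u)\ge\phi(a)-\frac\delta2|u-a|$, set $b\leftarrow u$.
\STATE Otherwise, set $a\leftarrow u$ if $\phi'(u)(b-u)<0$, and $(a,b)\leftarrow(u,a)$ if not.
\ENDWHILE
\STATE Let $y=x+ae_1$ and set $x\leftarrow y-\nabla f(y)$.
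\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
For $d\ge2$ and every $\mQ\in\bbS^d_{++}$, Algorithm~\ref{alg:search} gives
\[
\Iv(\mQ)\le\lceil4\mu_2\rceil\bigl(\log_2(\mu_1/\mu_2)+3\bigr).
\]
For $d\ge1$ and $N\ge1$, the matrix
\begin{equation}\label{eq:Qstar}
\mQ_\star=\frac{\varepsilon^2}{4\Delta}\,\mL^{-1/2}\Diag\bigl((4N)^d,1,\dots,1\bigr)\mL^{-1/2}
\end{equation}
has determinant one and satisfies $\Cv(\mQ_\star)\le d\log_2(4N)+3$.
\end{proposition}

\citet{li2023det} point out that any given vector is short in some determinant-one norm. That norm depends on the vector, whereas $\mQ_\star$ is fixed before $f$ is seen.

\section{Main results}\label{sec:main}

In both theorems, $N_0$ is an absolute constant, $\mL\in\bbS^d_{++}$ is arbitrary, and the minima run over all $\mQ\in\bbS^d_{++}$ with $\det\mQ=1$.

\begin{theorem}[Gradients only]\label{thm:grad}
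If $d\ge500$ and $N\ge N_0$, then
\[
\min_{\mQ}\Ig(\mQ)=\Theta(N)\qquad\text{and}\qquad\min_{\mQ}\Cg(\mQ)=\Theta(dN).
\]
\end{theorem}

\begin{theorem}[Gradients and values]\label{thm:val}
If $d\ge1$ and $N\ge N_0$, then
\[
\min_{\mQ}\Iv(\mQ)=\Theta\bigl(\min\{N,d\log N\}\bigr)\qquad\text{and}\qquad\min_{\mQ}\Cv(\mQ)=\Theta(d\log N).
\]
\end{theorem}

\begin{table}[h]
\centering
\caption{Complexity of determinant-normalized stationarity for $N\ge N_0$.}\label{tab:main}
\medskip
\begin{tabular}{lll}
\toprule
 & Iterations & Communication\\
\midrule
det-CGD \citep{li2023det} & $O(N)$ & $O(dN)$\\
Best method and norm, gradients only, $d\ge500$ & $\Theta(N)$ & $\Theta(dN)$\\
Best method and norm, with values, $d\ge1$ & $\Theta(\min\{N,d\log N\})$ & $\Theta(d\log N)$\\
\bottomrule
\end{tabular}
\end{table}

The upper bounds are \eqref{eq:detcgd} and Proposition~\ref{prop:upper}. Hence one of two extreme norms is always optimal up to constants: either $\mQ\propto\mL^{-1}$ or $\mQ=\mQ_\star$. The lower bounds hold for each $\mL$ separately, so they also cover the block-diagonal matrices used to model layers. The hard functions satisfy the stronger, two-sided form of Assumption~\ref{ass:smooth}, since their normalized gradients are $1$-Lipschitz. All proofs are in the Appendix.

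\section{Leveraging the spectrum}\label{sec:spectrum}

We use one earlier lower bound. Consider functions $\phi:\R\to\R$ with $1$-Lipschitz derivative and $\phi(0)-\inf\phi\le1$, and let $\epsilon<1/8$. \citet[Theorems~2 and~5]{chewi2023} show that finding a point with $|\phi'|<\epsilon$ with probability $1/2$ takes $\Omega(1/\epsilon)$ derivative queries. It takes $\Omega(\log(1/\epsilon))$ queries if values are returned as well. Choosing $f(x)=\phi(x_1)$ in \eqref{eq:normalized}, we get
\begin{equation}\label{eq:line}
\Ig(\mQ)\ge c\sqrt{\mu_1}\quad\text{and}\quad\Iv(\mQ)\ge c\log\mu_1,\qquad\text{whenever }\mu_1\ge C.
\end{equation}

In the same way, the theorem of \citet{zhou2026} gives a bound of order $\mu_7$. These estimates do not imply our results. For the spectrum $(T^2,T,\dots,T)$ they give only $\Ig\ge cT=cN^{d/(d+1)}$. For the spectrum $(e^T,T,\dots,T)$ with $N=d\log d$, they give only $\Iv\ge cd\log\log d$. The next theorem closes these gaps.

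\begin{theorem}\label{thm:spectral}
There are absolute constants $c>0$ and $C_\star\ge1$ with the following property. Let $\mQ\in\bbS^d_{++}$, $24\le j\le d$ and $\mu_j\ge C_\star$. Put $\kappa=\mu_1/\mu_j$ and $\alpha=1-\frac{6}{j-12}$. Then
\begin{align}
\Ig(\mQ)&\ge c\,\mu_j\,\kappa^{\alpha/10},\label{eq:spec-g}\\
\Iv(\mQ)&\ge c\,\mu_j\,(1+\log\kappa)^{\alpha},\label{eq:spec-v}\\
\Cv(\mQ)&\ge c\,j\,\mu_j.\label{eq:spec-c}
\end{align}
\end{theorem}

For $\mL=\mQ=\mI_d$, $d\ge24$ and $N\ge C_\star$, inequality \eqref{eq:spec-c} is the randomized bound left open by \citet{peng2026}. Inequality \eqref{eq:spec-v} with $j=d$ matches Proposition~\ref{prop:upper} as soon as $(1+\log\kappa)^{6/(d-12)}$ is bounded. This gives the following statement, which includes the Euclidean norm with a smoothness matrix that has one outlying eigenvalue.

\begin{corollary}
Suppose that $\mu_2=\dots=\mu_d\ge C_\star$, $\kappa=\mu_1/\mu_2$ and $d\ge\max\{24,\log(1+\log\kappa)\}$. Then $\Iv(\mQ)=\Theta\bigl(\mu_2(1+\log\kappa)\bigr)$.
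\end{corollary}

\subsection{Locks and the product bound}

To prove Theorem~\ref{thm:spectral}, we cut a hidden descending path in many places. Each cut is repaired only where an additional variable $s$ solves a small search problem, which we call a lock. The locks are independent, but they all use the same variable $s$. One stiff coordinate is therefore paid for many times.

\begin{definition}\label{def:lock}
Fix one of the four oracles and a sufficiently large absolute constant $C_0$. A \emph{lock} on $\R^p$ with \emph{slope} $\delta>0$ and integer \emph{strength} $B\ge1$ consists of a fixed function $g_0:\R^p\to\R$ and random functions $g:\R\times\R^p\to\R$ and $\psi:\R^p\to[0,1]$ with the following properties.
\begin{itemize}
\item[(L1)] The gradients of $g_0,g,\psi$ are $C_0$-Lipschitz. The quantities $g_0(0)-\inf g_0$, $|g|$, $\norm{\nabla g}$ and $\norm{\nabla\psi}$ are at most $C_0$. Also, $g(\tau,s)=0$ for $|\tau|\ge3$.
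\item[(L2)] If $|\tau|\le1$, $\psi(s)<1$ and $\theta\in[0,1]$, then $\norm{\nabla_s\bigl(g_0(s)+g(\tau,s)-\theta\psi(s)\bigr)}\ge\delta$.
\item[(L3)] Say that a query at $(\tau,s)$ \emph{opens} the lock if $|\tau|\le1$ and $\psi(s)>0$. Any method making fewer than $B$ queries to $g_0+g$ opens the lock with probability at most $1/16$.
\end{itemize}
\end{definition}

\begin{proposition}[Product bound]\label{prop:product}
There are absolute constants $c,C_1>0$ with the following property. Let $k\ge22$ and $m\ge1$, and take a lock on $\R^p$ with slope $\delta$ and strength $B$. Then there is a random function $F(x,s)$ on $\R^{1+k}\times\R^p$ with $C_1$-Lipschitz gradient and $F(0)-\inf F\le C_1m$, for which the following holds. Any method making at most
\[
c\,m\,B^{1-6/(k-10)}
\]
queries to $F$, through the oracle type of the lock, has probability at most $1/4$ of querying a point with $\norm{\nabla_xF}<1/5$ and $\norm{\nabla_sF}<\delta$.
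\end{proposition}

We use two locks.

\begin{lemma}[Moving wall]\label{lem:wall}
For every integer $P\ge5$ there is a lock on $\R$ with slope $P^{-5}$. Its strength is $\lceil P/128\rceil$ for the gradient oracle, and $\max\{1,\lceil\log_2(P/128)\rceil\}$ for the value and gradient oracle.
\end{lemma}

\begin{lemma}[Hidden vector]\label{lem:vector}
For every $p\ge1$ there is a lock on $\R^p$ with slope $1/4$ and strength $\lceil p/50\rceil$ for the value and directional derivative oracle.
\end{lemma}

The second lock is based on the familiar quadratic with a hidden center, used for instance by \citet{peng2026}. The first is based on the sawtooth of \citet{chewi2023}, a gentle slope interrupted by hidden walls. One cannot simply interpolate between two independent sawtooth functions. The derivative in the interpolation variable would reveal their difference, and a gradient-only method could then bisect. Instead, we move the wall along a random curve. Away from the wall the gradient carries no information, and following the curve is slow.

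\section{Conclusion}

\subsection{Limitations}

The speedup in Theorem~\ref{thm:val} is a statement about determinant normalization, and we do not recommend it as a practical method. The matrix $\mL^{1/2}\mQ_\star\mL^{1/2}$ has condition number $(4N)^d$, and Algorithm~\ref{alg:search} relies on exact values. Such conditioning is unavoidable if one wants fewer iterations. Indeed, for $d\ge24$ and $\det\mQ=1$, inequality \eqref{eq:spec-v} and $\Iv\ge1$ give
\[
\Iv(\mQ)\ge c\mu_{24}\ge cN(\mu_1/\mu_d)^{-23/d}.
\]
Our constants are large, and the threshold $500$ is not optimized. Some threshold is needed in Theorem~\ref{thm:grad}, since for $d=1$ and Lipschitz derivatives the complexity is $\Theta(\sqrt N)$ \citep{chewi2023}. We count linear measurements rather than bits.

\subsection{Future work}

It remains to find the least dimension in which Theorem~\ref{thm:grad} holds, and the correct power of $\kappa$ in \eqref{eq:spec-g}. The minimax problem is also open for heterogeneous clients, where each client has its own smoothness matrix and all of them share one norm.

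\appendix
\part*{Appendix}

\section{Optimizing over the norm}

Throughout this section we work with the normalized problem.

\subsection{Proof of Proposition~\ref{prop:upper}}

Whenever the body of the while loop is entered, we claim that
\[
\phi'(a)(b-a)<0\qquad\text{and}\qquad\phi(b)\ge\phi(a)-\tfrac\delta2|b-a|.
\]
This holds at the first entry by lines 3 and 4, and the update $b\leftarrow u$ preserves it. In the other two updates, $\phi(u)<\phi(a)-\frac\delta2|u-a|$. This implies both $\phi(b)\ge\phi(u)-\frac\delta2|b-u|$ and $\phi(a)\ge\phi(u)$. Line 7 keeps the endpoint that lies in the descent direction from $u$, so the claim follows. Note also that $\phi(a)$ never increases.

At each entry, smoothness and $|\phi'(a)|>\delta$ give $\phi(b)<\phi(a)-\delta|b-a|+\frac12|b-a|^2$. Together with the claim, this forces $|b-a|>\delta$. The length starts at $2\eta/\delta=\delta\mu_1/\mu_2$ and is halved each time. A round therefore uses at most $\log_2(\mu_1/\mu_2)+3$ queries.

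The point $y$ has been queried, and it satisfies $f(y)\le f(x)$ and $\mu_1(\partial_1f(y))^2\le1/2$. If it is not stationary, then $\norm{\nabla f(y)}^2>1/(2\mu_2)$, and the gradient step decreases $f$ by more than $\eta$. A round that ends in line 4 also decreases $f$ by more than $\eta$. Hence there are fewer than $1/\eta=4\mu_2$ unsuccessful rounds. This proves the first bound.

The determinant of \eqref{eq:Qstar} is $(\varepsilon^2/(4\Delta))^d(4N)^d/\det\mL=1$. Its spectrum is $\mu_1=(4N)^d/4$ and $\mu_2=\dots=\mu_d=1/4$. If $d=1$, we run the algorithm with the parameter $\mu_2=1/4$. In either case the first round succeeds. Until $y$ is reached, it uses only $f$ and $\partial_1f$. \qed

\subsection{Proof of Theorem~\ref{thm:spectral}}

Let $C_\star=(10^4C_1)^2$, where we may assume $C_1\ge1$, and let $m=\mu_j/C_\star\ge1$. Take $F$ from Proposition~\ref{prop:product} with $1+k+p=j$, and list the coordinates of $s$ first. Define
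\[
f(y)=\frac{F(\sqrt m\,y_1,\dots,\sqrt m\,y_j)}{C_1m}.
\]
This function has a $1$-Lipschitz gradient and gap at most one. A query to $f$ is simulated by one query to $F$. By \eqref{eq:normalized}, a stationary point of $f$ yields a point with $\sum_{i\le j}(\mu_i/\mu_j)(\partial_iF)^2\le10^{-8}$. At that point,
\begin{equation}\label{eq:tolerance}
\norm{\nabla F}\le10^{-4}\qquad\text{and}\qquad|\partial_1F|\le10^{-4}\kappa^{-1/2}.
\end{equation}
Suppose that \eqref{eq:tolerance} implies $\norm{\nabla_sF}<\delta$. Averaging over $F$ then shows that the complexity is at least $c\mu_jB^{1-6/(k-10)}$.

For \eqref{eq:spec-g} and \eqref{eq:spec-v}, use Lemma~\ref{lem:wall} with $k=j-2$ and $P=\lfloor5\kappa^{1/10}\rfloor$. The slope is at least $5^{-5}\kappa^{-1/2}>10^{-4}\kappa^{-1/2}$. The two strengths are at least $c\kappa^{1/10}$ and $c(1+\log\kappa)$, and $1-6/(k-10)=\alpha$.

For \eqref{eq:spec-c} with $j\ge44$, use Lemma~\ref{lem:vector} with $k=\lfloor j/2\rfloor$ and $p=j-k-1$. Then $cj\le B\le j$ and $B^{6/(k-10)}\le C$. For $j<44$, the bound follows from \eqref{eq:spec-v} and $\Cv\ge\Iv$. \qed

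\subsection{Proof of Theorem~\ref{thm:grad}}

We first record two consequences of $\mu_1\cdots\mu_d=N^d$, valid for $d\ge24$. With $\kappa=\mu_1/\mu_{24}$, the first is
\begin{equation}\label{eq:det1}
N\le\mu_{24}\,\kappa^{23/d}.
\end{equation}
For the second, let $S\ge\max\{1,\Cv(\mQ)/d\}$. For each $j\ge24$, either $\mu_j<C_\star$ or \eqref{eq:spec-c} applies. In both cases $\mu_j\le CSd/j$. Since $\prod_{j=24}^d(d/j)\le e^d\le e^{24(d-23)}$, we obtain
\begin{equation}\label{eq:det2}
N^d\le\mu_1^{23}\,(CS)^{d-23}.
\end{equation}

Now let $d\ge500$ and $N_0\ge\max\{2,C_\star^2\}$. The upper bounds are \eqref{eq:detcgd}. For the lower bounds, fix $\mQ$.

If $\mu_{24}<C_\star$, then $\mu_1^{23}\ge(N/C_\star)^d\ge N^{d/2}$. Hence \eqref{eq:line} gives
\[
\Cg\ge\Ig\ge cN^{d/92}\ge cN2^{d/92-1}\ge cdN,
\]
and both bounds follow.

Suppose that $\mu_{24}\ge C_\star$. Apply \eqref{eq:spec-g} with $j=24$, so that $\alpha=1/2$, and then \eqref{eq:det1}:
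\[
\Ig\ge c\,\mu_{24}\,\kappa^{1/20}\ge cN\kappa^{1/20-23/d}\ge cN\kappa^{1/250}.
\]
This proves the iteration bound. It also proves the communication bound when $\kappa\ge d^{250}$.

If $\kappa<d^{250}$, take $S=\max\{1,\Cg/d\}$. Then $\mu_1\le d^{250}\mu_{24}\le Cd^{251}S$, and \eqref{eq:det2} gives $N\le Cd^{5773/d}S\le CS$. For $N_0$ large enough this forces $S>1$. Therefore $\Cg=dS\ge cdN$. \qed

\subsection{Proof of Theorem~\ref{thm:val}}

The upper bounds are \eqref{eq:detcgd} and Proposition~\ref{prop:upper}. For the lower bounds, fix $\mQ$. Since $\mu_1\ge N$, inequality \eqref{eq:line} proves both of them when $d<100$. Let $d\ge100$.

\paragraph{Communication.} Take $S=\max\{1,\Cv/d\}$. By \eqref{eq:line}, $\log\mu_1\le CdS$. Taking logarithms in \eqref{eq:det2} gives $\log N\le CS+\log(CS)\le CS$. For $N_0$ large enough we have $S>1$, and so $\Cv\ge cd\log N$.

\paragraph{Iterations.} Put $j=\lceil d/2\rceil$. There are three cases.
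\begin{itemize}
\item If $\mu_{24}\ge N/2$, then \eqref{eq:spec-v} with index $24$ gives $\Iv\ge cN$.
\item If $\mu_{24}<N/2$ and $\mu_j\le\sqrt N$, then
\[
N^d\le\mu_1^{23}N^{j-24}N^{(d-j+1)/2}\le\mu_1^{23}N^{3d/4}.
\]
Hence $\log\mu_1\ge(d/92)\log N$, and \eqref{eq:line} gives $\Iv\ge cd\log N$.
\item If $\mu_{24}<N/2$ and $\mu_j>\sqrt N$, then \eqref{eq:det1} gives $\mu_1/\mu_j\ge\mu_1/\mu_{24}\ge2^{d/23}$. By \eqref{eq:spec-v},
\[
\Iv\ge c\sqrt N\,d^{1-6/(j-12)}\ge c\sqrt N\,d\ge cd\log N.
\]
\end{itemize}
In each case $\Iv\ge c\min\{N,d\log N\}$. \qed

\section{Proof of Proposition~\ref{prop:product}}

We write $x=(t,z)\in\R\times\R^k$ and call $t$ the time. The three lemmas stated in this section are proved in Section~\ref{sec:lemmas}.

Let $q_*$ be a sufficiently large absolute constant, and set
\[
q=q_*B^{1/(k-10)}.
\]
We prove the claim for methods making $T\le mB/(32q^6)$ queries. We may fix the seed of the method.

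If $m<q^6$, take $F(x,s)=g_0(s)+g(0,s)$. By (L2) with $\theta=0$, a query with $\norm{\nabla_sF}<\delta$ opens the lock. Since $T<B$, the claim follows from (L1) and (L3). From now on, $m\ge q^6$.

\subsection{The path and the rooms}

Define $q_1=q$, $q_{\ell+1}=q_\ell^{6/5}$, $r_0=q^5$ and $r_\ell=q_\ell^6$. Then $r_{\ell-1}=q_\ell^5$ for all $\ell\ge1$.

We build a random path $\gamma:\R\to\R^k$ from nested \emph{nodes}. A node $b$ of level $\ell$ occupies a deterministic time interval $[a_b,a_b+X_\ell]$. Its \emph{center} is $z_b=\gamma(a_b)$. A \emph{move} of $b$ lasts for time $30r_\ell$. During a move, $\gamma$ goes linearly from its current position to $z_b+r_\ell\xi$, where $\xi$ is a fresh independent uniform point of the unit ball.
\begin{itemize}
\item A node of level $0$, called a \emph{leaf}, rests for time $30r_0$ and then makes one move. Thus $X_0=60r_0$.
\item A node of level $\ell\ge1$ consists of $n_\ell+1$ moves, alternating with $n_\ell$ children of level $\ell-1$. Thus $X_\ell=n_\ell X_{\ell-1}+30r_\ell(n_\ell+1)$. We take the largest $n_\ell$ for which $X_\ell\le q_\ell^8$.
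\end{itemize}
We have $X_{\ell-1}\le q_\ell^{20/3}$ for $\ell\ge1$. It follows that $2\le n_\ell\le q_\ell^2/2$ and $X_\ell\ge q_\ell^8/2$. A node of level $\ell$ contains $M_\ell=n_1\cdots n_\ell$ leaves, with $M_0=1$.

Choose $\bar\ell\ge1$ such that $M_{\bar\ell-1}\le m/q^6<M_{\bar\ell}$. Decrease $n_{\bar\ell}$ to $\lfloor m/(q^6M_{\bar\ell-1})\rfloor$, and update $X_{\bar\ell}$ and $M_{\bar\ell}$. The \emph{root} is a node of level $\bar\ell$ with start time $0$ and center $0$. Put $X=X_{\bar\ell}$ and $M=M_{\bar\ell}$. Extend $\gamma$ continuously, by constants, outside $[0,X]$.

We have $X_1/M_1\le X_0+60r_1\le61q^6$. For $2\le\ell\le\bar\ell$,
\[
\frac{X_\ell}{M_\ell}\le\frac{X_{\ell-1}}{M_{\ell-1}}\Bigl(1+\frac{60r_\ell}{X_{\ell-1}}\Bigr)\le\frac{X_{\ell-1}}{M_{\ell-1}}\bigl(1+120q_\ell^{-2/3}\bigr).
\]
The product of the factors $1+120q_\ell^{-2/3}$ is at most $2$. Therefore
\begin{equation}\label{eq:size}
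\frac{m}{2q^6}\le M\le\frac{m}{q^6},\qquad X\le122m,\qquad T\le\frac{MB}{16}.
\end{equation}

By induction on the level, $\gamma$ stays within $1.1r_\ell$ of $z_b$ during a node $b$ of level $\ell$. Each move has length at most $2.1r_\ell$, so $\gamma$ is $\frac1{10}$-Lipschitz.

The \emph{room} of $b$ is the set
\[
\{(t,z):t\in I_b,\ \norm{z-z_b}\le R_b(t)\},
\]
where $I_b=[a_b,a_b+X_\ell+r_\ell]$ and $R_b(t)=\min\{t-a_b,20r_\ell\}$. The bounds on $\gamma$ give
\begin{equation}\label{eq:core}
\norm{\gamma(t)-z_b}\le R_b(t)/10\qquad\text{for }t\in I_b.
\end{equation}
Two nodes of the same level are separated by a move of a higher level. Hence their intervals $I_b$ are disjoint.

We now assign heights. The path point $\pi(\tau)=(\tau,\gamma(\tau))$, for $\tau\in(-\infty,X]$, has height $-\tau$. A point $y=(t,z)$ of the room of $b$ has height $h_b(y)=t-2a_b+1$. Thus the path descends with time, while the rooms ascend. Let $\cA$ be the set of all these pairs (point, height). A point may occur in several pairs. The set $\cA$ is closed and all heights are at least $-X$. At time $t$, the path has height $-t$ and every room has height at least $1-t$. Distances to sets of pairs refer to their points.

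The \emph{content} of a node $b$ of level $\ell$ consists of the path pairs with times in $[a_b+30r_\ell,a_b+X_\ell]$ and the room pairs of all strict descendants of $b$. Every pair $(y,h)$ of the content, with $y=(t,z)$, has $t$ in this same interval and $\norm{z-z_b}\le2r_\ell$. Consequently,
\begin{equation}\label{eq:content}
\begin{gathered}
\text{the ball of radius $r_\ell$ around $y$ lies in the room of $b$,}\\
-t\le h\le h_b(y)\le-t+2X_\ell+1.
\end{gathered}
\end{equation}

\subsection{Smoothing}

For a non-empty closed set $\cB\subseteq\cA$, we use the double envelope of \citet{lasry1986}:
\[
G_{\cB}(u)=\min_{(y,h)\in\cB}\Bigl\{h+\tfrac12\norm{u-y}^2\Bigr\},\qquad
H_{\cB}(x)=\max_{u}\Bigl\{G_{\cB}(u)-\norm{u-x}^2\Bigr\}.
\]
A pair is \emph{active for $x$ in $\cB$} if it attains the minimum in $G_{\cB}(u)$ at the maximizing point $u$.

\begin{lemma}\label{lem:envelope}
The maximizer $u$ is unique, the gradient of $H_{\cB}$ is $2$-Lipschitz, and
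\[
\nabla H_{\cB}(x)=2(u-x)\in\conv\{u-y:(y,h)\text{ is active}\}.
\]
If a closed set $\cB'\subseteq\cB$ contains all pairs that are active for $x$ in $\cB$, then $H_{\cB'}$ and $H_{\cB}$ have the same value and gradient at $x$.
\end{lemma}

\begin{lemma}\label{lem:slope}
If $\norm{x-\pi(X)}>2$, then $\norm{\nabla H_{\cA}(x)}\ge0.3$.
\end{lemma}

\begin{lemma}\label{lem:local}
Let $\cB$ contain the room pairs of a node $b$ of level $\ell$. If a pair $(y,h)$ in the content of $b$ is active for $x$ in $\cB$, then $\norm{x-y}\le w_\ell:=6\sqrt{X_\ell}$.
\end{lemma}

Note that $2\le w_\ell\le r_\ell$ for all $\ell$, and $w_\ell\le6q_\ell^4$ for $\ell\ge1$.

\subsection{Installing the locks}

Number the leaves $i=1,\dots,M$ in order of time, and let $a_i$ be their start times. The \emph{bridge} $\cE_i$ is the set of path pairs with times in the open interval $(a_i+30r_0,a_i+60r_0)$. The set $\cA\setminus\cE_i$ is closed. Put
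\[
K_i=H_{\cA\setminus\cE_i}-H_{\cA},\qquad A=121r_0.
\]
By \eqref{eq:content}, each bridge pair can be replaced by a room pair at the same point that is at most $A$ higher. Hence $0\le K_i\le A$. Since $K_i$ is non-negative and has a $4$-Lipschitz gradient, $\norm{\nabla K_i}^2\le8A$. By Lemmas~\ref{lem:envelope} and~\ref{lem:local}, $K_i$ vanishes at distance more than $w_0$ from $\cE_i$. In particular, its support lies in $|t-a_i|\le61r_0<r_1$.

Let $(g_i,\psi_i)$, $i=1,\dots,M$, be independent copies of $(g,\psi)$, independent of $\gamma$. With $\bar s=s/\sqrt A$ and $\tau_i=(t-a_i)/r_1$, define
\begin{equation}\label{eq:F}
F(x,s)=H_{\cA}(x)+Ag_0(\bar s)+\sum_{i=1}^M\Bigl[\bigl(1-\psi_i(\bar s)\bigr)K_i(x)+Ag_i(\tau_i,\bar s)\Bigr].
\end{equation}
The $i$-th summand is supported in \emph{zone $i$}, the slab $|\tau_i|\le3$. The zones are disjoint and avoid $t=0$, because $a_1\ge30r_1$ and $a_{i+1}-a_i\ge30r_1$. A query \emph{opens lock $i$} if $|\tau_i|\le1$ and $\psi_i(\bar s)>0$.

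\paragraph{Smoothness and gap.} The gradient of $(1-\psi_i(\bar s))K_i(x)$ has Lipschitz constant at most
\[
4+2\frac{C_0}{\sqrt A}\sqrt{8A}+\frac{C_0}{A}A\le C.
\]
The gradients of $Ag_0(\bar s)$ and $Ag_i(\tau_i,\bar s)$ are $C_0$-Lipschitz, since $r_1\ge\sqrt A$. The zones are disjoint, so $\nabla F$ is $C$-Lipschitz. We have $H_{\cA}\ge-X$, and $H_{\cA}(0)\le0$ because the origin has height $0$ on the path. Hence $F(0)-\inf F\le X+2C_0A\le Cm$.

\paragraph{Small gradients.} Suppose that $\norm{\nabla_xF}<1/5$ and $\norm{\nabla_sF}<\delta$. If $|\tau_i|\le1$ for some $i$, then
\[
\nabla_sF=\sqrt A\,\nabla_{\bar s}\bigl(g_0+g_i-\theta\psi_i\bigr),\qquad\theta=K_i(x)/A\in[0,1],
\]
and (L2) forces $\psi_i(\bar s)=1$. Whether or not such an $i$ exists, the terms $(1-\psi_i)K_i$ therefore contribute nothing to $\nabla_xF$. It follows that $\norm{\nabla_xF-\nabla H_{\cA}}\le C_0A/r_1=121C_0/q\le0.1$. Lemma~\ref{lem:slope} now gives
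\begin{equation}\label{eq:end}
\norm{x-\pi(X)}\le2.
\end{equation}
It remains to show that such a point is queried with probability at most $1/4$.

\subsection{What a query can reveal}

Fix a leaf $i$. Let $b_0,b_1,\dots,b_{\bar\ell}$ be the nodes containing it, indexed by level. Let $\cA_i$ consist of the path pairs up to time $a_i+30r_0$ and the room pairs of the nodes that start by time $a_i$. This closed set depends only on the vectors $\xi$ of moves completed by time $a_i$. We call these vectors the \emph{past}.

For $\ell\ge1$, consider the closed time interval from the end of $b_{\ell-1}$ to the end of $b_\ell$. Let $\cU_{i,\ell}$ consist of the path pairs in this interval and the room pairs of the nodes that start in it. Then $\cU_{i,\ell}$ is part of the content of $b_\ell$, and
\[
\cA=\cA_i\cup\cE_i\cup\cU_{i,1}\cup\dots\cup\cU_{i,\bar\ell}.
\]
We say that $x$ \emph{jumps from $i$ at level $\ell$} if it is within distance $w_\ell$ of $\cU_{i,\ell}$. Such a point has $t\in I_{b_\ell}$. Every point satisfying \eqref{eq:end} jumps from $i$ at level $\bar\ell$.

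Let $F_i$ be given by \eqref{eq:F} with $\cA_i$ in place of $\cA$, also in the definition of $K_1,\dots,K_M$. It depends only on the past and on the locks.

\paragraph{Claim 1.} \emph{If a query neither jumps from $i$ nor opens lock $i$, then $F$ and $F_i$ have the same value and gradient there.}

Suppose first that $x$ is farther than $w_0$ from $\cE_i$. Let $\cB$ be $\cA$ or any of the sets $\cA\setminus\cE_{i'}$. It contains all rooms, so by Lemma~\ref{lem:local} every active pair lies in $\cA_i$. By Lemma~\ref{lem:envelope}, $H_{\cB}$ and $H_{\cB\cap\cA_i}$ agree to first order at $x$. Thus $F$ and $F_i$ agree term by term.

Suppose next that $x$ is within $w_0$ of $\cE_i$. Then $|\tau_i|<1$, so $\psi_i(\bar s)=0$. Since $\psi_i\ge0$, also $\nabla\psi_i(\bar s)=0$. To first order, the envelope terms of $F$ therefore reduce to $H_{\cA\setminus\cE_i}$. In $F_i$, the functions $K_{i'}$ with $i'\ge i$ are identically zero, and those with $i'<i$ vanish near $x$ by Lemmas~\ref{lem:envelope} and~\ref{lem:local}. So the envelope terms of $F_i$ reduce to $H_{\cA_i}$. Every active pair of $\cA\setminus\cE_i$ lies in $\cA_i$, and Lemma~\ref{lem:envelope} proves the claim.

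\paragraph{Claim 2.} \emph{Conditionally on the past and the locks, a fixed point $x=(t,z)$ jumps from $i$ at level $\ell$ with probability at most $q_\ell^2(21/q_\ell)^k$.}

The set $\cU_{i,\ell}$ consists of at most $n_\ell$ later children of $b_\ell$, with all their paths and rooms, and at most $n_\ell$ moves of $b_\ell$.

All points belonging to a later child have their $z$-coordinate within $20r_{\ell-1}$ of the center of that child. This center is uniform in a ball of radius $r_\ell$. So $x$ is within $w_\ell$ of the child with probability at most $((20r_{\ell-1}+w_\ell)/r_\ell)^k\le(21/q_\ell)^k$.

For a move, let $\tau$ be the time in its interval that is closest to $t$. If $x$ is within $w_\ell$ of the move, then $\norm{z-\gamma(\tau)}\le1.1w_\ell$. Let $b'$ be the child preceding the move. For a deterministic $\theta\in[0,1]$,
\[
\gamma(\tau)=(1-\theta)(z_{b'}+r_{\ell-1}\xi')+\theta(z_{b_\ell}+r_\ell\xi),
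\]
where $\xi'$ belongs to the last move of $b'$ and $\xi$ to the present move. Neither vector is in the past, and neither affects the two centers. One of $\theta$ and $1-\theta$ is at least $1/2$. Condition on all vectors except the corresponding one. Then $\gamma(\tau)$ is uniform in a ball of radius at least $r_{\ell-1}/2$. The probability is thus at most $(2.2w_\ell/r_{\ell-1})^k\le(21/q_\ell)^k$. A union bound with $2n_\ell\le q_\ell^2$ proves the claim.

\subsection{Counting the leaves}

Set $T_\ell=2^\ell M_\ell B$ for $1\le\ell\le\bar\ell$. We consider three kinds of leaves.

\paragraph{Opened leaves.} Leaf $i$ is \emph{opened} if the run on $F$ opens lock $i$. Condition on the path and on all other locks. Queries outside zone $i$ do not involve lock $i$. At a non-opening query in zone $i$, the product $\psi_iK_i$ vanishes to first order. The reply can then be computed from one query of the same oracle type to $g_0+g_i$ at $(\tau_i,\bar s)$. By (L3), one of the first $B-1$ queries in zone $i$ opens the lock with probability at most $1/16$. At most $T/B$ zones receive $B$ or more queries. So the expected number of opened leaves is at most $M/16+T/B$.

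\paragraph{Crowded leaves.} Leaf $i$ is \emph{crowded} if, for some $\ell\ge1$, the run on $F$ makes more than $T_\ell$ queries with $t\in I_{b_\ell}$. The intervals of one level are disjoint. So there are at most $\sum_\ell M_\ell T/T_\ell\le T/B$ crowded leaves.

\paragraph{Skipped leaves.} Run the method for $T$ queries on $F_i$ instead of $F$. Leaf $i$ is \emph{skipped} if, for some $\ell\ge1$, one of the first $T_\ell$ queries of this run with $t\in I_{b_\ell}$ jumps from $i$ at level $\ell$. This whole run is determined by the past and the locks, so Claim~2 applies to each of its queries. Using $M_\ell\le q_\ell^8$ and $q_{\ell+1}\ge4q_\ell$, we bound the probability that leaf $i$ is skipped by
\[
\sum_{\ell\ge1}2^\ell B\,21^kq_\ell^{10-k}\le4B\,21^kq^{10-k}\le4\Bigl(\frac{441}{q_*}\Bigr)^{k-10}\le\frac1{16}.
\]
The middle step uses $k\le2(k-10)$.

\medskip
Suppose that some leaf $i$ is of none of the three kinds. We show by induction that the runs on $F$ and $F_i$ coincide and never jump from $i$. Assume that they agree up to and including the choice of some query. If this query jumped at level $\ell$, it would have $t\in I_{b_\ell}$. Since $i$ is not crowded, it would be among the first $T_\ell$ such queries of both runs, and $i$ would be skipped. So the query does not jump. It does not open lock $i$ either. By Claim~1 the replies agree, which completes the induction. In particular, no query satisfies \eqref{eq:end}.

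A query satisfying \eqref{eq:end} therefore requires all $M$ leaves to be opened, crowded or skipped. By \eqref{eq:size}, the expected number of such leaves is at most $M/8+2T/B\le M/4$. Markov's inequality bounds the probability by $1/4$. \qed

\section{Proofs of technical lemmas}\label{sec:lemmas}

Fix a non-decreasing $C^\infty$ function $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi(\tau)=\varphi(2-|\tau|)$. Then $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$.

\subsection{Proof of Lemma~\ref{lem:wall}}

Define smooth functions $\Sigma,\Psi,\Upsilon$ on $\R$ by
\[
\Sigma(\sigma+lP)=l+\varphi(\sigma),\qquad\Psi(\sigma+lP)=\chi(\sigma),\qquad\Upsilon(\sigma+lP)=\chi(\sigma)\varphi(\sigma),
\]
for $|\sigma|\le P/2$ and $l\in\Z$. Let $\beta_0,\dots,\beta_{P-1}$ be independent and uniform on $[0,P]$, and let $\beta_P=0$. Put $\beta(\tau)=\beta_0$ for $|\tau|\le2$ and $\beta(\tau)=0$ for $|\tau|\ge3$. In between, for $l=0,\dots,P-1$, put
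\[
\beta(\tau)=\beta_l+(\beta_{l+1}-\beta_l)\,\varphi\bigl(P(|\tau|-2)-l\bigr)\qquad\text{when }2+\tfrac lP\le|\tau|\le2+\tfrac{l+1}P.
\]
The lock is defined by $g_0(s)=P^{-4}(\Sigma(s)-s/P)$, $\psi(s)=\Psi(s-\beta_0)$ and
\[
g_0(s)+g(\tau,s)=P^{-4}\bigl(\Sigma(s-\beta(\tau))-s/P\bigr)+\chi(\tau)\Upsilon(s-\beta_0).
\]

\paragraph{(L1).} The function $\Sigma(s)-s/P$ is bounded by an absolute constant, and so are the first two derivatives of $\Sigma,\Psi,\Upsilon$. Moreover, $0\le\beta\le P$, $|\beta'|\le CP^2$ and $|\beta''|\le CP^3$. The factor $P^{-4}$ absorbs $|\beta'|^2$ and $|\beta''|$. For $|\tau|\ge3$ we have $g=0$.

\paragraph{(L2).} Let $|\tau|\le1$ and $\psi(s)<1$. Then $s-\beta_0\equiv\sigma\pmod P$ with $1<|\sigma|\le P/2$, and $\varphi$ is constant near $\sigma$. Hence
\[
\partial_s(g_0+g-\theta\psi)=-P^{-5}+(\varphi(\sigma)-\theta)\chi'(\sigma).
\]
For $\sigma<-1$ we have $\varphi=0$ and $\chi'\ge0$. For $\sigma>1$ we have $\varphi=1$ and $\chi'\le0$. In both cases the derivative is at most $-P^{-5}$.

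\paragraph{(L3).} Fix the seed of a method making $n<P$ queries. Call its $i$-th query \emph{inner} if $|\tau|\le3-i/P$, and \emph{outer} otherwise. An inner query \emph{touches} the wall if $s-\beta(\tau)$ is within distance $2$ of $P\Z$. Every opening query is inner and touches the wall.

At an inner query that does not touch the wall, the gradient of $g_0+g$ is $(0,-P^{-5})$. The value is $P^{-4}(\lceil s/P\rceil-\iota-s/P)$ for some bit $\iota\in\{0,1\}$.

Fix bits $\iota_1,\dots,\iota_n$. Consider the auxiliary run in which outer queries are answered truthfully, and the $i$-th query, if inner, receives the reply above with $\iota=\iota_i$. The $i$-th reply involves only the variables $\beta_l$ with $l\ge P-i$. So the $i$-th query of this run is a function of $\iota_1,\dots,\iota_{i-1}$ and $\beta_{P-i+1},\dots,\beta_P$.

If that query is inner, then $\beta(\tau)$ is a convex combination of at most two of $\beta_0,\dots,\beta_{P-i}$. These variables are independent of the query. One coefficient is at least $1/2$. Conditionally on the query and on all the other variables, $\beta(\tau)$ is uniform on an interval of length between $P/2$ and $P$. The query therefore touches the wall with probability at most $8/P$.

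The true run coincides with one of the auxiliary runs up to and including the choice of its first touching query. For the gradient oracle the bits play no role, and the opening probability is at most $8n/P$. With values, it is at most $\sum_{i\le n}2^{i-1}\cdot8/P\le8\cdot2^n/P$. These bounds are at most $1/16$ when $n\le P/128$ and $n\le\log_2(P/128)$, respectively. Strength $1$ holds trivially. \qed

\subsection{Proof of Lemma~\ref{lem:vector}}

Let $s^\star$ be uniform on the unit sphere of $\R^p$. Put $\varrho(r)=\int_0^r\chi(u/2)\,du$. Then $\varrho(r)=r$ on $[0,2]$, $\varrho$ is constant on $[4,\infty)$, and $0\le\varrho'\le1$. Define
\[
g_0(s)=\tfrac12\norm s^2,\qquad g(\tau,s)=-\chi(\tau)\frac{\varrho(\norm s)}{\norm s}\inner{s^\star}{s},\qquad\psi(s)=\chi\bigl(4\norm{s-s^\star}\bigr).
\]
The function $\varrho(r)/r$ equals $1$ on $[0,2]$. For $r\ge2$ and $l=0,1,2$, its $l$-th derivative is $O(r^{-1-l})$. This gives (L1) with a constant independent of $p$.

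For (L2), let $|\tau|\le1$ and $\psi(s)<1$, so that $\norm{s-s^\star}>1/4$. If $\norm s<2$, the gradient in question is $(s-s^\star)-\theta\nabla\psi(s)$. The vector $-\nabla\psi(s)$ is a non-negative multiple of $s-s^\star$, so the norm exceeds $1/4$. If $\norm s\ge2$, then $\psi$ vanishes near $s$, and the radial derivative is at least $\norm s-1\ge1$.

For (L3), consider a query at $(\tau,s)$ in a direction $(v_\tau,v_s)$. The reply is determined by $\inner{s^\star}{s}$ and $\inner{s^\star}{v_s}$. Fewer than $\lceil p/50\rceil$ queries can thus be simulated by a fixed number $n\le p/25$ of adaptively chosen orthonormal linear measurements of $s^\star$. Their span $V$ contains every queried $s$.

Given the earlier measurements, the unmeasured component of $s^\star$ is uniform on a sphere in the orthogonal complement. Hence the $n$ measurements have the same joint law as the first $n$ coordinates of $s^\star$. The squared norm of the projection of $s^\star$ on $V$ therefore has mean $n/p\le1/25$. Opening the lock requires $\norm{s-s^\star}<1/2$ for some $s\in V$, and then this squared norm exceeds $3/4$. By Markov's inequality, the probability is at most $4/75<1/16$. \qed

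\subsection{Proof of Lemma~\ref{lem:envelope}}

Write $G_{\cB}(u)=\frac12\norm u^2-\Phi(u)$, where
\[
\Phi(u)=\max_{(y,h)\in\cB}\Bigl\{\inner uy-h-\tfrac12\norm y^2\Bigr\}
\]
is finite and convex. The heights are bounded below, so for bounded $u$ only a compact part of $\cB$ matters. Thus $\partial\Phi(u)$ is the convex hull of the maximizing points $y$. Completing the square gives
\[
H_{\cB}(x)=\norm x^2-\min_u\Bigl\{\Phi(u)+\tfrac12\norm{u-2x}^2\Bigr\}.
\]
The unique optimizer is $u=\prox_\Phi(2x)$, and it is characterized by $\bar y:=2x-u\in\partial\Phi(u)$. Differentiating the Moreau envelope gives $\nabla H_{\cB}(x)=2u-2x=u-\bar y$. The map $2\prox_\Phi-\mathrm{id}$ is non-expansive, so this gradient is $2$-Lipschitz.

Passing to $\cB'$ changes neither $\Phi(u)$ nor $\partial\Phi(u)$ at this point $u$. So $u$ remains the optimizer, and the value and gradient at $x$ are unchanged. \qed

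\subsection{Proof of Lemma~\ref{lem:slope}}

In this proof, $u=(t,z)$ denotes the maximizer for $x$ in $\cA$. Write $z-\gamma(t+1)=\rho e$, with $\rho\ge0$ and $\norm e=1$. By Lemma~\ref{lem:envelope}, the gradient is large if some direction has a large inner product with $u-y$ for every active pair. We first describe these vectors.

\paragraph{Path pairs.} Let $y=\pi(\tau)$ be active. Put $\sigma=t+1-\tau$ and $\zeta=\gamma(t+1)-\gamma(\tau)$. Then
\[
u-y=(\sigma-1,\ \rho e+\zeta),\qquad\norm\zeta\le|\sigma|/10.
\]
The one-sided derivatives in $\tau$ of $-\tau+\frac12\norm{u-\pi(\tau)}^2$ are $-\sigma-\inner{\rho e+\zeta}{\gamma'_\pm(\tau)}$. The left derivative is non-positive. The right derivative is non-negative if $\tau<X$. Unless $\tau=X$ and $\sigma>0$, it follows that $|\sigma|\le(\rho+|\sigma|/10)/10$, and hence $|\sigma|\le\rho/9$. In the excepted case, $\zeta=0$. So we always have
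\begin{equation}\label{eq:path}
\sigma\ge-\rho/9,\qquad\norm\zeta\le\rho/90.
\end{equation}

\paragraph{Room pairs.} Let $y=(t',z')$ be active as a point of the room of $b$. Then $t'>a_b$, because the only point of the room at time $a_b$ is $\pi(a_b)$, which is lower on the path. The point $z'$ is the projection of $z$ onto the ball of radius $R_b(t')$ around $z_b$. Thus
\[
u-y=(1+n,\ \nu e'),\qquad n:=t-t'-1,\quad\nu:=\bigl(\norm{z-z_b}-R_b(t')\bigr)_+,
\]
where $e'$ is a unit vector with $z-z_b=\norm{z-z_b}e'$. The left derivative in $t'$ of $t'+\frac12(t-t')^2+\frac12\nu^2$ is non-positive. Writing $R'_{b,-}$ for the left derivative of $R_b$, we get
\begin{equation}\label{eq:room}
n\ge-\nu R'_{b,-}(t')\ge-\nu.
\end{equation}

\paragraph{Case 1: $\rho>1$.} Take $v=(1,3e)$. For a path pair, \eqref{eq:path} gives
\[
\inner v{u-y}\ge-1-\rho/9+3\rho-\rho/30\ge1.
\]
For a room pair, $\inner v{u-y}=1+n+3\nu\inner e{e'}$. This is at least $1$ if $n\ge3\nu$. Otherwise, \eqref{eq:room} gives $\nu>0$ and $|n|\le3\nu$. Put $\lambda=\norm{z-z_b}=R_b(t')+\nu$ and $\omega=\gamma(t+1)-z_b$, so that $\rho e=\lambda e'-\omega$. By \eqref{eq:core} and $1<\rho\le\lambda+\norm\omega$,
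\[
\norm\omega\le\frac{R_b(t')+|n+2|}{10}\le0.3\lambda+0.2\le0.5\lambda+0.2\norm\omega.
\]
Hence $\norm\omega\le5\lambda/8$, which gives $\inner e{e'}\ge\sqrt{1-(5/8)^2}>1/3$. By \eqref{eq:room}, we again have $\inner v{u-y}\ge1$. Therefore $\norm{\nabla H_{\cA}(x)}\ge1/\sqrt{10}>0.3$.

\paragraph{Case 2: $\rho\le1$ and $t\le X-1$.} The path point $\pi(t+1)$ shows that $G_{\cA}(u)\le-t-\frac12+\frac12\rho^2\le-t$. A room pair at time $t'$ gives a value of at least $1-t'+\frac12(t-t')^2\ge-t+\frac12$. So only path pairs are active. The excepted case above cannot occur, so they satisfy $\sigma\le1/9$. Hence $\partial_tH_{\cA}(x)\le-8/9$.

\paragraph{Case 3: $t\ge X+1$.} For an active pair at a time $t'\le X$, the first coordinate of $u-y$ is at least $1$. An active pair at a time $t'>X$ belongs to a room whose radius is constant near $t'$. Then \eqref{eq:room} gives $n\ge0$, and the same conclusion holds. Hence $\partial_tH_{\cA}(x)\ge1$.

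\medskip
Now suppose that $\norm{\nabla H_{\cA}(x)}<0.3$. None of the three cases applies, so $\rho\le1$ and $|t-X|<1$. Then $\gamma(t+1)=\gamma(X)$ and $\norm{u-\pi(X)}\le\sqrt2$. Also, $\norm{u-x}<0.15$ by Lemma~\ref{lem:envelope}. Thus $\norm{x-\pi(X)}\le2$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

Let $u$ be the maximizer for $x$ in $\cB$, and put $w=3\sqrt{X_\ell}\le r_\ell$. Since $X_\ell\ge4$, we have $2X_\ell+1+w<w^2/2$.

Suppose that $\norm{u-y}\ge w$, and move $y$ a distance $w$ toward $u$. By \eqref{eq:content}, the new point lies in the room of $b$, where its height is at most $h+2X_\ell+1+w$. The term $\frac12\norm{u-y}^2$ decreases by at least $w^2/2$. This contradicts the assumption that $(y,h)$ is active. So $\norm{u-y}<w$.

Let $(y',h')$ be any active pair, and put $D=\norm{u-y'}$. Denote the times of $y$ and $y'$ by $t$ and $t'$. By \eqref{eq:content},
\[
h'\ge-t'\ge-t-w-D\ge h-2X_\ell-1-w-D.
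\]
Both pairs are active, so $h'+D^2/2\le h+w^2/2$. It follows that $D^2/2\le w^2+D=9X_\ell+D$, and hence $D\le6\sqrt{X_\ell}$. By Lemma~\ref{lem:envelope}, $\norm{u-x}\le3\sqrt{X_\ell}$. Therefore $\norm{x-y}\le6\sqrt{X_\ell}$. \qed

\end{document}
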